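\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\pf}[1]{\medskip\noindent\emph{\textbf{Proof of #1.}}}

\begin{document}

\title[Large deviations for the Hayashi-Yoshida estimator]{Large deviations for the Hayashi-Yoshida estimator under Poisson sampling: one gap or a chain of gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain the exact annealed and quenched large deviation rates of the Hayashi-Yoshida estimator for two assets observed at Poisson times with intensities $n\lambda_1\le n\lambda_2$. Both rates come from one variational problem on chains of interlocking gaps. For the upper tail, a single gap is optimal if and only if the correlation is at least $-1+\lambda_1/(2\lambda_2)$. The one-gap conjecture of Djellout and Yang is therefore true in this range and false outside it.
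\end{abstract}

\maketitle

\section{Motivation and context}

A central limit theorem describes the typical error of an estimator. The large deviation principle (LDP) and the moderate deviation principle (MDP) measure the atypical errors, and their rate functions show how such errors are produced.

\medskip

The model case is a centred sum of $n$ independent copies of a variable with tail $e^{-\sqrt x}$. Its deviations are Gaussian up to the order $n^{2/3}$. Beyond that order they are caused by a single large summand, see Nagaev \cite{N} and Brosset et al. \cite{BKLP}. For a volatility estimator built on random observation times, the role of the large summand is played by a long period without observations. With two assets, each has its own periods of this kind, and the question studied here is the following.

\medskip

\emph{Can the missing observations of the two assets cooperate, so that an interlocking pattern of gaps is a more likely cause of a large error than any single gap?}

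\medskip

We work with the semimartingale
\begin{equation}\label{model}
dX_{\ell,t}=f_{\ell,t}\,dt+\sigma_{\ell,t}\,dW_{\ell,t},\qquad \ell=1,2,\quad t\in[0,T],
\end{equation}
where $W_1,W_2$ are $(\mathcal F_t)$-Wiener processes with $d\langle W_1,W_2\rangle_t=\rho_t\,dt$. The quantity to be estimated is the co-volatility $\theta=\int_0^T\sigma_{1,t}\sigma_{2,t}\rho_t\,dt$.

\medskip

Recall from \cite{DZ} that real random variables $Y_n$ satisfy the LDP with speed $v_n$ and good rate function $\mathcal I$ when $\mathcal I$ has compact level sets and, for all Borel sets $A$,
$$
-\inf_{\mathring A}\mathcal I\le\liminf_n\frac1{v_n}\log\PP(Y_n\in A)\le\limsup_n\frac1{v_n}\log\PP(Y_n\in A)\le-\inf_{\bar A}\mathcal I .
$$

\medskip

{\bf Hayashi-Yoshida estimator.} Suppose that $X_\ell$ is observed at $0$, at $T$ and at the points of a finite set $\Pi_\ell$. The open intervals between consecutive observations are called \emph{gaps}. They are denoted by $I^i$ for $X_1$ and by $J^j$ for $X_2$. Hayashi and Yoshida \cite{HY1} introduced
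$$
U_n=\sum_{i,j}\Delta X_1(I^i)\,\Delta X_2(J^j)\,\mathbf 1_{\{I^i\cap J^j\neq\emptyset\}},
$$
where $\Delta X_\ell(I)$ is the increment over $I$, and proved its asymptotic normality in \cite{HY2}.

For synchronous data, large and moderate deviations are known from \cite{DGW}, \cite{KO} and \cite{DGS}. The moderate deviations of $U_n$ were studied by Djellout, Guillin, Jiang and Samoura \cite{DGJS} for deterministic observation times. Their reduced design, in which nested gaps are merged, is the starting point for the chains used below. Djellout and Yang \cite{DY1} obtained an LDP with speed $n$ for the regular alternating design.

\medskip

{\bf Poisson sampling.} The work closest to ours is Djellout and Yang \cite{DY2}. There $\Pi_1,\Pi_2$ are Poisson processes with intensities $n\lambda_1\le n\lambda_2$, the coefficients are constant and there is no drift. They show that the Gaussian MDP with speed $b_n^2$ holds for $b_n\ll n^{1/6}$ and fails for $b_n\gg n^{1/6}$. By forcing one long gap in $\Pi_1$ they prove, for $x>0$ and $|\rho|<1$,
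\begin{equation}\label{onegap}
\liminf_n\frac1{\sqrt n}\log\PP(U_n-\theta\ge x)\ge-2\sqrt{\frac{\lambda_1x}{\sigma_1\sigma_2(1+\rho)}}.
\end{equation}
They also give an upper bound of the same order, and conjecture that the constant in (\ref{onegap}) is exact \cite[Conjecture 5.5]{DY2}.

We prove the full LDP, with time-dependent coefficients and including the critical scale $n^{1/6}$, as well as its counterpart conditionally on the observation times. We then show that the gaps cooperate exactly when $\rho<-1+\lambda_1/(2\lambda_2)$.

\medskip

The results are stated in Section 2 and proved in Section 3. The appendix contains the estimate for Gaussian quadratic forms that the proofs require.

\section{Main Results}

\subsection{Large deviations for the Hayashi-Yoshida estimator}

We first construct the constant that governs the rates. A \emph{chain} is a finite sequence of open intervals $(G_k)_{j\le k\le j'}$, with increasing left and right endpoints, such that $G_k$ meets $G_l$ if and only if $|k-l|\le1$. Odd indices stand for gaps of $X_1$ and even indices for gaps of $X_2$. The \emph{pieces} of the chain are the private parts $P_k=G_k\setminus(G_{k-1}\cup G_{k+1})$ and the overlaps $O_k=G_k\cap G_{k+1}$.

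For $\rho\in[-1,1]$, take unit vectors $e_1,e_2\in\mathbb R^2$ with $\langle e_1,e_2\rangle=\rho$. Extend $e_k$ and $\lambda_k$ to $k\in\mathbb Z$ with period $2$. A \emph{configuration} is a finitely supported family $z=(a_k,c_k)_{k\in\mathbb Z}$ of vectors of $\mathbb R^2$. The vectors $a_k$ and $c_k$ represent the increments of the driving noise over $P_k$ and $O_k$. Put
$$
\xi_k=\langle e_k,c_{k-1}+a_k+c_k\rangle,\qquad \eta_k=\langle e_{k+1},a_k\rangle,
$$
$$
Q(z)=\sum_k\xi_k(\eta_k+\xi_{k+1}),\qquad
L(z)=\sum_k\Big(\sqrt{\lambda_k}\,|a_k|+\sqrt{\lambda_1+\lambda_2}\,|c_k|\Big),
$$
and define
\begin{equation}\label{Lambda}
\Lambda(\rho)=\sup_{z\ne0}\frac{Q(z)}{L(z)^2},\qquad
m_\pm=\max_{t\in[0,T]}\sigma_{1,t}\sigma_{2,t}\Lambda(\pm\rho_t).
\end{equation}
The function $\Lambda$ is positive and continuous by Theorem \ref{threshold} below. Write $m(x)=m_+$ for $x\ge0$ and $m(x)=m_-$ for $x<0$. The asymptotic variance found in \cite{HY2} is
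$$
\Sigma=\int_0^T\sigma_{1,t}^2\sigma_{2,t}^2\left[\Big(\frac2{\lambda_1}+\frac2{\lambda_2}\Big)(1+\rho_t^2)-\frac{2\rho_t^2}{\lambda_1+\lambda_2}\right]dt .
$$
We use the following conditions.

\medskip

\noindent\textbf{(C1)} The functions $\sigma_1>0$, $\sigma_2>0$ and $\rho\in[-1,1]$ are deterministic and continuous. Either $f=0$, or $f$ is bounded and progressively measurable and $\max_t|\rho_t|<1$.

\smallskip

\noindent\textbf{(C2)} $\Pi_1,\Pi_2$ are independent Poisson processes with intensities $n\lambda_1,n\lambda_2$, where $0<\lambda_1\le\lambda_2$. The pair $\Pi=(\Pi_1,\Pi_2)$ is independent of $\mathcal F_T$.

\smallskip

\noindent\textbf{(C3)} As $n\to\infty$, $b_n/n^{1/6}\longrightarrow\gamma\in(0,\infty]$ and $b_n/n^{3/2}\longrightarrow0$.

\begin{thm}\label{annealed}
Assume \textbf{(C1)}--\textbf{(C3)}. Then $\frac{\sqrt n}{b_n}(U_n-\theta)$ satisfies the LDP with speed $(b_n\sqrt n)^{1/2}$ and good rate function $\mathcal I_\gamma$, where
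$$
\mathcal I_\infty(x)=\sqrt{\frac{2|x|}{m(x)}},\qquad
\mathcal I_\gamma(x)=\inf_{y\in\mathbb R}\left\{\frac{\gamma^{3/2}(x-y)^2}{2\Sigma}+\mathcal I_\infty(y)\right\}\quad(\gamma<\infty).
$$
In particular, $U_n-\theta$ satisfies the LDP with speed $\sqrt n$ and rate function $\mathcal I_\infty$.
\end{thm}

\begin{rem}
For finite $\gamma$, the function $\mathcal I_\gamma$ is quadratic on $\mathbb R_+$ exactly up to the point $\frac{3}{2\gamma}(2\Sigma^2/m_+)^{1/3}$. There the minimiser jumps from $y=0$ to $y=2x/3$. The same shape appears for independent Weibull-like summands \cite{N}, \cite{BKLP}.
\end{rem}

A statistician knows the observation times and may prefer to condition on them. The speed then changes, but the constants $m_\pm$ remain.

\medskip

\noindent\textbf{(C4)} As $n\to\infty$, $b_n\log n/\sqrt n\longrightarrow\gamma\in(0,\infty]$.

\begin{thm}\label{quenched}
Assume \textbf{(C1)}, \textbf{(C2)} and \textbf{(C4)}. For every $x>0$,
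$$
-\frac{\log n}{b_n\sqrt n}\log\PP\Big(\pm\frac{\sqrt n}{b_n}(U_n-\theta)>x\,\Big|\,\Pi\Big)
\overset{\PP}{\longrightarrow}
\min_{0\le y\le x}\left\{\frac{\gamma(x-y)^2}{2\Sigma}+\frac y{2m_\pm}\right\}.
$$
For $\gamma=\infty$ the limit is to be read as $x/(2m_\pm)$.
\end{thm}

\begin{rem}
Typical Poisson designs satisfy the variance condition of \cite{DGJS} with $c_n=1/n$. For $\sqrt n/\log n\ll b_n\ll\sqrt n$, however, the speed in Theorem \ref{quenched} is $o(b_n^2)$. The Gaussian MDP of \cite[Theorem 2.1]{DGJS} therefore needs a restriction on the mesh, such as the one discussed in Remark 2.2 of that paper. Our proofs do not use that theorem.
\end{rem}

\subsection{One gap or a chain of gaps}

A single gap of $X_1$ gives the value $(1+\rho)/(2\lambda_1)$ in (\ref{Lambda}). Set
$$
\rho_c=-1+\frac{\lambda_1}{2\lambda_2}.
$$

\begin{thm}\label{threshold}
\emph{(a)} The function $\Lambda$ is continuous on $[-1,1]$, with values in $(0,1/\lambda_1]$. The supremum in (\ref{Lambda}) is attained by a configuration with at most $9/(\lambda_1\Lambda(\rho))$ nonzero vectors.

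\emph{(b)} We have
$$
\Lambda(\rho)=\frac{1+\rho}{2\lambda_1}\quad\text{for }\rho\ge\rho_c,\qquad\qquad
\Lambda(\rho)>\frac{1+\rho}{2\lambda_1}\quad\text{for }\rho<\rho_c .
$$
\end{thm}

We say that a gap of $X_1$ and a gap of $X_2$ \emph{interlock} if they meet and neither contains the other.

\begin{cor}\label{cor}
Assume \textbf{(C1)} and \textbf{(C2)} with constant $\sigma_1,\sigma_2,\rho$, and let $x>0$. The right side of (\ref{onegap}) is the limit of $n^{-1/2}\log\PP(U_n-\theta>x)$ if and only if $\rho\ge\rho_c$. If $\rho<\rho_c$, there is $c>0$ such that
$$
\PP\big(\text{two interlocking gaps are both longer than }c/\sqrt n\ \big|\ U_n-\theta>x\big)\longrightarrow1 .
$$
\end{cor}

\begin{rem}
The mechanism is specific to the overlap rule of $U_n$. When a gap of $X_2$ meets a long gap of $X_1$, however slightly, its whole increment is multiplied by the large increment of $X_1$. Below $\rho_c$ this gain outweighs the cost of the second gap. The main work is to show that no chain of any length helps above $\rho_c$.
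\end{rem}

\begin{rem}
For the lower tail, $\rho$ is replaced by $-\rho$. Hence, if $\max_t|\rho_t|\le1-\lambda_1/(2\lambda_2)$, all the rates above are explicit:
$$
m_\pm=\frac1{2\lambda_1}\max_t\sigma_{1,t}\sigma_{2,t}(1\pm\rho_t).
$$
For two equally liquid assets with constant coefficients and $\rho>1/2$, overestimation has the one-gap rate, whereas underestimation is caused by a chain. In the extreme case $X_1=X_2=\sigma W$, the one-gap formula gives an infinite cost to a negative estimate of the variance. The true value of $\lim n^{-1/2}\log\PP(U_n<0)$ is $-\sqrt{2T/\Lambda(-1)}$.

Below $\rho_c$ we do not have a closed form for $\Lambda$. Part (a) reduces it to a finite-dimensional maximisation.
\end{rem}

\section{Proofs}

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or on $\Pi$.

We may assume that $f=0$. Otherwise Girsanov's theorem gives an equivalent probability $\PP_0$ under which the drift vanishes. Both densities are independent of $\Pi$ and have moments of all orders. H\"older's inequality gives $\PP(E\,|\,\Pi)\le C_p\PP_0(E\,|\,\Pi)^{1/p}$ for every $p>1$. The same holds without conditioning, and with $\PP$ and $\PP_0$ exchanged. So the logarithmic asymptotics are unchanged. Replacing $X_2$ by $-X_2$ shows that it is also enough to treat upper tails.

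\medskip

{\bf The quadratic form of a chain.} For a chain $\Gamma=(G_k)$, let $S_\Gamma$ be its union and let $\kappa(\Gamma)=\sum_k\lambda_k|G_k|$ be its \emph{cost}. Put
$$
D_\Gamma=\bigcup_k(G_k\times G_k)\ \cup\bigcup_{k\text{ odd},\ |l-k|=1}(G_k\times G_l).
$$
This set is the disjoint union of four families of rectangles:
\begin{equation}\label{four}
G_k\times P_k,\quad G_k\times G_{k-1},\quad G_k\times G_{k+1}\quad(k\text{ odd}),\qquad P_k\times G_k\quad(k\text{ even}).
\end{equation}
Write $z_p$ for the vector attached to a piece $p$, and $w_p$ for its weight in $L$. For a configuration carried by the pieces of $\Gamma$, we then have
\begin{equation}\label{Qgeom}
Q(z)=\sum_{p\times q\subset D_\Gamma}\langle e_1,z_p\rangle\langle e_2,z_q\rangle,\qquad \kappa(\Gamma)=\sum_pw_p^2\,|p| .
\end{equation}

Almost surely $\Pi_1\cap\Pi_2=\emptyset$. Discard every gap that is contained in a gap of the other asset, keeping one copy of $(0,T)$ if both sets are empty. The remaining gaps alternate between the assets and form a chain, which we call the \emph{full chain}.

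Let $K(s,t)$ be the indicator that the gap of $X_1$ containing $s$ meets the gap of $X_2$ containing $t$. Two gaps that meet are either nested or consecutive in the full chain. So $K=\mathbf 1_D$ almost everywhere, where $D$ is the set associated with the full chain. It follows that, for any sequence $\Gamma$ of consecutive gaps of the full chain,
\begin{equation}\label{restrict}
K=\mathbf 1_{D_\Gamma}\quad\text{a.e. on }S_\Gamma\times S_\Gamma .
\end{equation}

We realise $dW_{\ell,t}=\langle e_\ell(t),dB_t\rangle$ with a planar Wiener process $B$, where $e_1(t)=(1,0)$ and $e_2(t)=(\rho_t,\sqrt{1-\rho_t^2})$. Let $\mathcal A$ be the symmetric finite-rank operator on $L^2([0,T];\mathbb R^2)$ given by
$$
\langle\varphi,\mathcal A\varphi\rangle=\iint K(s,t)\varphi_1(s)\varphi_2(t)\,ds\,dt,\qquad \varphi_\ell(t)=\sigma_{\ell,t}\langle e_\ell(t),\varphi(t)\rangle .
$$
Denote its eigenvalues by $\mu_j$, and the largest one by $\bar\mu\ge0$. Since $\EE(U_n|\Pi)=\theta$, conditionally on $\Pi$ we have
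\begin{equation}\label{chaos}
U_n-\theta=\sum_j\mu_j(Z_j^2-1),\qquad V_n:={\rm Var}(U_n|\Pi)=2\sum_j\mu_j^2,
\end{equation}
with independent standard normal variables $Z_j$.

Given $h>0$, a \emph{run} is a maximal sequence of consecutive gaps of the full chain that are all longer than $h$. Let $\kappa^*$ be the largest cost of a run, or $0$ if there is none. Let $r$ be the length of the longest gap, so that $r\le h+\kappa^*/\lambda_1$.

\begin{lem}\label{det}
We have $\sum_j|\mu_j|^3\le C\sum_k|G_k|^3$, the last sum being over the full chain. Moreover,
\begin{equation}\label{runs}
\bar\mu\le\big(m_++\omega(\kappa^*)\big)\kappa^*+C\sqrt{hr},
\end{equation}
where $C$ does not depend on $h$, and $\omega$ is a deterministic nondecreasing function with $\omega(0+)=0$.
\end{lem}

\begin{proof}
Within each family in (\ref{four}), the rectangles have disjoint sides in both coordinates. The singular values of the corresponding kernel are thus the square roots of the areas. The first claim follows from the triangle inequality for the Schatten $3$-norm, because the maps $\varphi\mapsto\varphi_\ell$ are bounded.

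Next, the unions $S_\Gamma$ of different runs are disjoint. With $\hat G_k=G_{k-1}\cup G_k\cup G_{k+1}$, we have
$$
0\le K-\sum_{\Gamma\text{ run}}\mathbf 1_{D_\Gamma}\le\sum_{k:\,|G_k|\le h}\big(\mathbf 1_{G_k\times\hat G_k}+\mathbf 1_{\hat G_k\times G_k}\big).
$$
Each rectangle on the right has area at most $3hr$, and each point lies in at most four sets $\hat G_k$. By the Cauchy-Schwarz inequality, this kernel has operator norm at most $C\sqrt{hr}$.

Now fix a run $\Gamma$ and put $z_p=\int_p\varphi$ for its pieces. The Cauchy-Schwarz inequality and (\ref{Qgeom}) give $L(z)^2\le\kappa(\Gamma)\int_{S_\Gamma}|\varphi|^2$. Freeze the coefficients at some $t_0\in S_\Gamma$. Since $|S_\Gamma|\le\kappa^*/\lambda_1$ and the maps $t\mapsto\sigma_{\ell,t}e_\ell(t)$ are uniformly continuous,
\begin{align*}
\iint_{D_\Gamma}\varphi_1(s)\varphi_2(t)\,ds\,dt
&\le\sigma_{1,t_0}\sigma_{2,t_0}Q(z)+\omega(\kappa^*)\kappa^*\int_{S_\Gamma}|\varphi|^2\\
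&\le\big(m_++\omega(\kappa^*)\big)\kappa^*\int_{S_\Gamma}|\varphi|^2 .
\end{align*}
Summing over the runs gives (\ref{runs}).
\end{proof}

\begin{prop}\label{top}
Let $u_n\to\infty$ with $u_n=o(n)$, and let $\delta\in(0,1)$. For large $n$,
$$
\PP(n\bar\mu>m_+u_n)\le ne^{-(1-\delta)u_n},\qquad
\PP(n\bar\mu\le m_+u_n)\le\exp\big(-ne^{-(1+\delta)u_n}\big).
$$
\end{prop}

\begin{proof}
\emph{First inequality.} Take $h=M/n$ with a large constant $M$, and put $\delta'=\delta/4$. By (\ref{runs}), for large $n$ the event $n\bar\mu>m_+u_n$ implies $n\kappa^*>(1-\delta')u_n$.

Divide the time axis into cells of length $1/n$. A gap $G_k$ of a run contains a block of $q_k\ge n|G_k|-2\ge M-2$ whole cells, in which its own asset is not observed. Hence $\sum_k\lambda_kq_k\ge(1-2/M)\,n\kappa(\Gamma)$. Blocks of the same asset are disjoint, so a prescribed system of blocks is empty with probability $\exp(-\sum_k\lambda_kq_k)$.

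Such a system is determined by the asset and the first cell of its first block, by the numbers $q_k$, and by the offsets between the first cells of consecutive blocks. As $G_{k+1}$ starts inside $G_k$, the $k$-th offset takes at most $q_k+2$ values. A union bound yields
$$
\PP(n\kappa^*>u)\le2nT\,e^{-(1-\delta')(1-2/M)u}\sum_{i\ge1}\Big(\sum_{q\ge M-2}(q+2)e^{-\delta'\lambda_1q}\Big)^i .
$$
Choose $M\ge2/\delta'$ so large that the inner sum is at most $1/2$. The claim follows because $(1-\delta')^3>1-\delta$.

\smallskip

\emph{Second inequality.} By (\ref{Lambda}) and continuity, there are a configuration $z$ with $L(z)=1$ and an interval $S\subset(0,T)$ such that
$$
\inf_{t\in S}\ (1+\delta/2)\,\sigma_{1,t}\sigma_{2,t}Q(z)>m_+,
$$
where $Q$ is computed with $e_1(t),e_2(t)$. After a small perturbation, the nonzero vectors of $z$ are exactly $a_j,c_j,\dots,c_{j'-1},a_{j'}$ for some $j<j'$.

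Put $\tau=(1+\delta/2)u_n/n$. Place in $S$ a chain $\Gamma$ whose pieces have lengths $|p|=\tau|z_p|/w_p$. Its cost is $\tau$. Let $\varphi=\sqrt\tau\,z_p/|p|$ on each piece $p$, and $\varphi=0$ elsewhere. Then $\|\varphi\|_2=1$, $\int_p\varphi=\sqrt\tau z_p$ and $\|\varphi\|_\infty^2\le C/\tau$.

Let $E$ be the event that, for each $k$, the asset of $G_k$ is not observed in $G_k$ but is observed in both adjacent intervals of length $1/n$. All pieces are much longer than $1/n$, so $\PP(E)\ge ce^{-n\tau}$. On $E$, the true gaps containing the $G_k$ are consecutive in the full chain, and their endpoints are within $1/n$ of the prescribed ones. By (\ref{restrict}), $K=\mathbf 1_{D_\Gamma}$ on $S_\Gamma\times S_\Gamma$ outside a set of area $O(\tau/n)$. So on $E$, with $t\in S_\Gamma$ and $n$ large,
$$
\bar\mu\ge\langle\varphi,\mathcal A\varphi\rangle=\tau\,\sigma_{1,t}\sigma_{2,t}Q(z)+o(\tau)>m_+u_n/n .
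$$
The interval $S$ contains at least $cn/u_n$ translates of $\Gamma$ that are disjoint together with their margins. Their events are independent. The probability that none occurs is at most $\exp(-c\,nu_n^{-1}e^{-(1+\delta/2)u_n})$, which gives the claim.
\end{proof}

The rest of the spectrum is controlled by the next lemma.

\begin{lem}\label{bulk}
Let $h=(\log n)^2/n$, and let $\zeta_n$ be the total length of the gaps of both assets that are longer than $h$. Then
\begin{equation}\label{zeta}
\PP(n\zeta_n>u)\le Ce^{-\lambda_1u/6}\quad(u>0),\qquad \sum_j|\mu_j|^3\le C(h^2+\zeta_n^3).
\end{equation}
Moreover $V_n=V_n'+V_n''$, where $|V_n'|\le Ch$, $|V_n''|\le C\zeta_n^2$ and, for each $\delta>0$ and large $n$,
\begin{equation}\label{hoeff}
\PP(|nV_n'-\Sigma|>\delta)\le10\exp\big(-c\delta^2n/(\log n)^6\big).
\end{equation}
\end{lem}

\begin{proof}
Use cells of length $h/3$. Whole cells cover at least a third of any gap longer than $h$. So $\zeta_n\le hN_0$, where $N_0$ counts the pairs (asset, cell) with no observation. By independence,
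$$
\EE e^{\lambda_1nhN_0/6}\le\exp\big(6Th^{-1}e^{-\lambda_1nh/6}\big)\le C .
$$
This gives the first bound in (\ref{zeta}). The second follows from Lemma \ref{det}.

Put $\varrho=\sigma_1\sigma_2\rho$. Computing the Hilbert-Schmidt norm of $\mathcal A$, we get
$$
V_n=\iint K(s,t)\big[\sigma_{1,s}^2\sigma_{2,t}^2+K(t,s)\varrho_s\varrho_t\big]\,ds\,dt .
$$
For $s<t$, we have $K(s,t)=0$ exactly when $(s,t)$ contains a point of $\Pi_1$ followed by a point of $\Pi_2$. The symmetric statement holds for $K(t,s)$. Write $d=n|t-s|$, and let $E_1,E_2$ be independent exponential variables with parameters $\lambda_1,\lambda_2$. Then
$$
\EE K(s,t)=\PP(E_1+E_2>d),\qquad \EE K(s,t)K(t,s)=e^{-\lambda_1d}+e^{-\lambda_2d}-e^{-(\lambda_1+\lambda_2)d}.
$$
Dominated convergence gives $n\EE V_n\to\Sigma$, in agreement with \cite{HY2} and \cite{DY2}.

Let $V_n'$ and $V_n''$ be the integrals over $|s-t|\le2h$ and $|s-t|>2h$. If $K(s,t)=1$ and $|s-t|>2h$, the longer gap $G$ of the two involved has $|G|>h$, and both $s$ and $t$ are within $|G|$ of $G$. Hence $|V_n''|\le C\zeta_n^2$, and (\ref{zeta}) gives $n\EE V_n'\to\Sigma$.

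Finally, split the range of $s$ in $V_n'$ into intervals of length $h$. This produces $O(1/h)$ terms, each bounded by $Ch^2$. Terms whose indices agree modulo $5$ are independent. Hoeffding's inequality, applied to each of the five classes, gives (\ref{hoeff}).
\end{proof}

\pf{Theorem \ref{annealed}}
Put $\varepsilon_n=b_n/\sqrt n$, $Y_n=(U_n-\theta)/\varepsilon_n$ and $v_n=\sqrt{n\varepsilon_n}$. Then $v_n=o(n)$ and $n/v_n^3\to\gamma^{-3/2}$. We apply Proposition \ref{forms} of the appendix to (\ref{chaos}). The three quantities that it involves are
\begin{equation}\label{three}
s_n=\frac{v_nV_n}{\varepsilon_n^2},\qquad \chi_n=\frac{v_n\bar\mu}{\varepsilon_n},\qquad \tau_n=\frac{v_n^2}{\varepsilon_n^3}\sum_j|\mu_j|^3 .
\end{equation}
Here $\chi_n=n\bar\mu/v_n$ and $v_n\gg\log n$. By Proposition \ref{top},
\begin{equation}\label{chi}
\frac1{v_n}\log\PP(\chi_n>\chi)\longrightarrow-\frac\chi{m_+}\qquad(\chi>0).
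\end{equation}

Let $s=\Sigma\gamma^{-3/2}$. Lemma \ref{bulk} gives
$$
|s_n-s|+\tau_n\le o(1)+\frac n{v_n^3}|nV_n'-\Sigma|+C\frac{(n\zeta_n)^2}{v_n^3}+C\frac{(n\zeta_n)^3}{v_n^4}.
$$
Each random term exceeds a fixed $\delta>0$ with a probability that is superexponentially small at speed $v_n$. For the last two terms this follows from (\ref{zeta}). For the first, use (\ref{hoeff}) when $v_n\le\sqrt n$, and $|V_n'|\le Ch$ when $v_n>\sqrt n$. So there is a sequence $\delta_n\to0$ such that the event $\Omega_n=\{|s_n-s|+\tau_n\le\delta_n\}$ satisfies $v_n^{-1}\log\PP(\Omega_n^c)\to-\infty$.

Fix $x>0$ and $\chi>0$. Proposition \ref{forms} applies to any sequence of designs taken in $\Omega_n$ along which $\chi_n$ converges, and its rate $H_{s,\chi}(x)$ is nonincreasing in $\chi$. By extracting subsequences we obtain, with deterministic error terms,
\begin{align*}
\PP(Y_n>x|\Pi)&\le e^{-v_n(H_{s,\chi}(x)+o(1))}&&\text{on }\Omega_n\cap\{\chi_n\le\chi\},\\
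\PP(Y_n>x|\Pi)&\ge e^{-v_n(H_{s,\chi}(x)+o(1))}&&\text{on }\Omega_n\cap\{\chi<\chi_n\le2\chi\}.
\end{align*}
By (\ref{chi}), the last event has probability $e^{-v_n(\chi/m_++o(1))}$. This gives a lower bound for $\PP(Y_n>x)$. For the upper bound, split $\{\chi_n\le R\}$ into finitely many ranges of length $\delta$. Apply (\ref{chi}) and the first inequality on each range, and (\ref{chi}) alone on $\{\chi_n>R\}$. Letting $\delta\to0$ and $R\to\infty$, we conclude that
$$
-\lim_n\frac1{v_n}\log\PP(Y_n>x)=\inf_{\chi>0}\Big\{\frac\chi{m_+}+H_{s,\chi}(x)\Big\}=\mathcal I_\gamma(x).
$$
The last equality uses $\inf_{\chi>0}\{\chi/m_++y/(2\chi)\}=\sqrt{2y/m_+}$.

The function $\mathcal I_\gamma$ is continuous, vanishes at $0$ and increases strictly to infinity on each side. The asymptotics of the two tails therefore imply the LDP. \quad$\Box$

\pf{Theorem \ref{quenched}}
Use (\ref{three}) with $v_n=n\varepsilon_n/\log n$, and note that $\varepsilon_n\log n\to\gamma$. Proposition \ref{top} with $u_n=(1\pm2\delta)\log n$ and small $\delta$ shows that $\chi_n=n\bar\mu/\log n\to m_+$ in probability. Lemma \ref{bulk} shows that $s_n=nV_n/(\varepsilon_n\log n)\to\Sigma/\gamma$ in probability.

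The length of the gap of either asset containing a given time has second moment $O(n^{-2})$. Integrating over that time gives $\EE\sum_k|G_k|^3=O(n^{-2})$. By Lemma \ref{det}, $\EE\tau_n\le C/(\varepsilon_n\log^2n)\to0$.

Thus $(s_n,\chi_n,\tau_n)$ converges uniformly on events whose probabilities tend to one. We apply Proposition \ref{forms} on these events. \quad$\Box$

\pf{Theorem \ref{threshold}}
This proof is deterministic and does not use the preceding ones. Put $\beta=|e_1+e_2|=\sqrt{2+2\rho}$. The condition $\rho\ge\rho_c$ then reads $\beta^2\ge\lambda_1/\lambda_2$.

\medskip

{\bf Step 1: lower bounds.} For $\beta>0$, take $a_1=(e_1+e_2)/\beta$ and $a_2=\varepsilon e_2$ with $\varepsilon\ge0$, all other vectors being zero. Then
$$
\frac{Q}{L^2}=\frac{\beta^2/4+\beta\varepsilon/2+\rho\varepsilon^2}{(\sqrt{\lambda_1}+\varepsilon\sqrt{\lambda_2})^2}.
$$
At $\varepsilon=0$ this equals $(1+\rho)/(2\lambda_1)$. Its logarithmic derivative there is $2/\beta-2\sqrt{\lambda_2/\lambda_1}$, which is positive for $\rho<\rho_c$. For $\rho=-1$, the choice $a_1=a_2=e_1$, $c_1=-2e_1$ gives $Q=1$. This proves that $\Lambda>0$, and the strict inequality in (b).

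\medskip

{\bf Step 2: part (a).} By (\ref{Qgeom}), $|Q|\le(\sum_p|z_p|)^2\le L^2/\lambda_1$. Likewise, replacing $e_2$ by $e_2'$ changes $Q/L^2$ by at most $|e_2-e_2'|/\lambda_1$. So $\Lambda$ is continuous and at most $1/\lambda_1$.

Let $\Lambda_M$ be the maximum of $Q/L^2$ over configurations supported in $|k|\le M$, where $M\ge2$. Let $z$ be a maximiser with $L(z)=1$. Order the vectors as $\dots,a_k,c_k,a_{k+1},\dots$. Two of them interact in $Q$ only if they are at most four places apart. If $z_p\neq0$, stationarity in $z_p$ gives
$$
2\Lambda_M\sqrt{\lambda_1}\le2\Lambda_Mw_p=|\nabla_{z_p}Q|\le2\sum_{q:\,{\rm dist}(p,q)\le4}|z_q| .
$$
Summing over such $p$ shows that $z$ has at most $9/(\lambda_1\Lambda_M)$ nonzero vectors, a number bounded in $M$. Even shifts of $k$, and the shortening of long stretches of zeros by an even number of indices, preserve $Q$ and $L$. So the support can be moved into a fixed range, and $\Lambda_M=\Lambda$ for large $M$.

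\medskip

{\bf Step 3: reduction of the upper bound.} Let $\beta^2\ge\lambda_1/\lambda_2$ and $\bar\beta=\max(1,\beta)$. Then
$$
\frac{\beta L}{\sqrt{\lambda_1}}\ge\tilde L:=\beta\sum_{k\text{ odd}}|a_k|+\bar\beta\sum_{k\text{ even}}|a_k|+\sqrt{\beta^2+\bar\beta^2}\,\sum_k|c_k| .
$$
It therefore remains to prove, for every $\beta\in(0,2]$, that
\begin{equation}\label{key}
4Q\le\tilde L^2 .
\end{equation}

\medskip

{\bf Step 4: the case $1/2\le\beta\le1$.} If all $\xi_k$ vanish, then $Q=0$. Otherwise we multiply $z$ by a constant so that $\xi_{k_0}=\max_k|\xi_k|=1$ for some $k_0$. For any real numbers $\nu_k$,
$$
Q=\sum_k\langle\nu_ke_k+\xi_ke_{k+1},a_k\rangle+\sum_k\langle\nu_ke_k+\nu_{k+1}e_{k+1},c_k\rangle-\sum_k(\nu_k\xi_k-\xi_k\xi_{k+1}).
$$
Introduce the convex function $N(u,v)=|ue_1+ve_2|^2=(u-v)^2+\beta^2uv$. We shall construct $\nu$ such that
\begin{enumerate}
\item[(i)] $N(\nu_k,\xi_k)\le\beta^2$ for odd $k$;
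\item[(ii)] $N(\nu_k,\xi_k)\le\bar\beta^2$ for even $k$;
\item[(iii)] $N(\nu_k,\nu_{k+1})\le\beta^2+\bar\beta^2$ for all $k$;
\item[(iv)] $\sum_k\nu_k\xi_k\ge1+\sum_k\xi_k\xi_{k+1}$.
\end{enumerate}
The identity then gives $Q\le\tilde L-1\le\tilde L^2/4$.

\smallskip

\emph{Construction.} For $v,t\in[-1,1]$, set
$$
F(v,t)=v+\beta t(1-|v|),\qquad \psi(v,t)=v-\frac{vF(v,t)}t\quad(t\neq0).
$$
For $k\ne k_0$, call the neighbour of $k$ on the side of $k_0$ \emph{inner}, and the other one \emph{outer}.
\begin{itemize}
\item For odd $k\neq k_0$, put $\nu_k=F(\xi_k,t)$, where $t$ is the value of $\xi$ at the inner neighbour.
\item For even $k\ne k_0$, let $t=\xi_k$, and let $u,v$ be the values of $\xi$ at the inner and outer neighbours. Put $\nu_k=\max(u+\psi(v,t),0)$ if $t>0$, $\nu_k=\min(u+\psi(v,t),0)$ if $t<0$, and $\nu_k=0$ if $t=0$.
\item If $k_0$ is odd, put $\nu_{k_0}=1$. If $k_0$ is even, put
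$$\nu_{k_0}=\max\big(1+\psi(\xi_{k_0-1},1)+\psi(\xi_{k_0+1},1),\,0\big).$$
\end{itemize}

\emph{Verification of (iv).} For even $k\ne k_0$, the definitions give $t\nu_k+vF(v,t)\ge tu+tv$. So this index and its outer neighbour pay for the two products that contain $\xi_k$. If $k_0$ is odd, its own term equals $1$. If $k_0$ is even, its term and those of its two neighbours add up to at least $1+\xi_{k_0-1}+\xi_{k_0+1}$. Summing these inequalities gives (iv).

\smallskip

\emph{Verification of (i).} Since $|F|\le1$,
$$
N(F(v,t),v)=\beta^2t^2(1-|v|)^2+\beta^2vF(v,t)\le\beta^2(1-|v|)+\beta^2|v|=\beta^2 .
$$
This also covers an odd $k_0$, because $F(1,t)=1$.

\smallskip

\emph{Verification of (ii) and (iii).} Fix an even $k$ and let $t=\xi_k$. If $t=0$, both conditions are clear. The functions $F$ and $\psi$ are odd under $(v,t)\mapsto(-v,-t)$, so we may assume that $t>0$. With $\alpha=(1-\beta)/4$, we claim that
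\begin{equation}\label{psi}
\psi(v,t)\le\alpha t,\qquad \psi(v,t)\le F(v,t),\qquad \psi(v,1)\le F(v,1)-\alpha .
\end{equation}
Indeed, $\psi=v(1-\beta(1-|v|))-v^2/t$. This is nonpositive for $v\le0$. For $v\ge0$ it is at most $(1-\beta)(v-v^2/t)\le\alpha t$. Next,
$$
F-\psi=v^2/t+\beta(1-|v|)(t+v).
$$
If $t+v<0$, then $v^2/t\ge|v|\ge|t+v|$. So this expression is always nonnegative. For $t=1$ it is at least $\beta(v^2+(1-|v|)^2)\ge\beta/2\ge\alpha$. This proves (\ref{psi}).

From (\ref{psi}) we deduce that
\begin{equation}\label{nu}
0\le\nu_k\le1+2\alpha t,\qquad \nu_k-1\le\nu_{k\pm1}\le1 .
\end{equation}
Only the bound $\nu_k-\nu_{k\pm1}\le1$ with $\nu_k>0$ needs comment. For $k\neq k_0$ and the outer neighbour, it follows from $u\le1$ and $\psi\le F$. At the inner neighbour $\nu$ is at least $u-\beta$, so the difference is at most $\alpha+\beta\le1$. For $k=k_0$, combine the first and third inequalities of (\ref{psi}).

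By (\ref{nu}), the point $(\nu_k,t)$ lies in the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(1+2\alpha,1)$. At these points $N\le1$. For the last one, this holds because $2\alpha+\beta^2\le1$ and
$$
N(1+2\alpha,1)=2\alpha(2\alpha+\beta^2)+\beta^2 .
$$
This proves (ii). Similarly, $(\nu_k,\nu_{k\pm1})$ lies in the convex hull of $(0,\pm1)$, $(\frac32,\frac12)$ and $(\frac32,1)$. There $N$ takes the values $1$, $1+\frac34\beta^2$ and $\frac14+\frac32\beta^2$, all at most $1+\beta^2$. This proves (iii).

\medskip

{\bf Step 5: the case $\beta>1$.} Normalise $\xi$ as before, and build $\nu$ from it by the formulas of Step 4 with $1$ in place of $\beta$. Then (iv) holds, and $|\nu_k|\le1$ for all $k$ because $\alpha=0$. On $[-1,1]^2$, raising the parameter of $N$ from $1$ to $\beta$ increases $N$ by at most $\beta^2-1$. The left sides of (i), (ii) and (iii) are thus at most $\beta^2$, $\beta^2$ and $1+\beta^2$. These conditions hold again, and (\ref{key}) follows.

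\medskip

{\bf Step 6: the case $\beta<1/2$.} Write $y(\cdot)=\langle e_2,\cdot\rangle$ and $g(\cdot)=\langle e_1+e_2,\cdot\rangle$. For odd $k$ we have $4\xi_k(\eta_k+\xi_{k-1}+\xi_{k+1})\le R_k^2$, where
\begin{align*}
R_k&=\xi_k+\eta_k+\xi_{k-1}+\xi_{k+1}\\
&=g(c_{k-1}+a_k+c_k)+y(c_{k-2}+a_{k-1}+a_{k+1}+c_{k+1}).
\end{align*}
Hence
$$
4Q\le\sum_{k\text{ odd}}R_k^2+4\sum_{k\text{ even}}\xi_k\eta_k=\sum_{p,q}\Phi(z_p,z_q),
$$
where $\Phi$ is the associated symmetric bilinear form, evaluated on single pieces. Let $\|z_p\|$ be the term of $z_p$ in $\tilde L$, so that $\tilde L^2=\sum_{p,q}\|z_p\|\|z_q\|$.

For odd $k$, the vector $a_k$ enters only $R_k$. For even $k$, the vectors $c_{k-1},a_k,c_k$ enter only $R_{k-1}$ and $R_{k+1}$. Each contribution of $z_p$ has modulus at most $\|z_p\|$. Unless $z_p$ is an $a_k$ with $k$ even, the Euclidean norm of its contributions is also at most $\|z_p\|$. An even $a_k$ shares at most one $R_l$ with any vector other than $c_{k-1},a_k,c_k$. It follows that $\Phi(z_p,z_q)\le\|z_p\|\|z_q\|$, except possibly when one vector is an even $a_k$ and the other is $c_{k-1}$, $a_k$ or $c_k$.

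Fix an even $k$, and let $a=a_k$ and $c\in\{c_{k-1},c_k\}$. Then
\begin{align*}
\Phi(a,a)&=4g(a)y(a)-2y(a)^2\le2g(a)^2\le2\beta^2|a|^2\le\tfrac12|a|^2,\\
\Phi(c,c)&=g(c)^2+y(c)^2\le(1+\beta^2/2)|c|^2,\\
\Phi(a,c)&=y(a)g(c)+2g(a)y(c)-y(a)y(c)\le(1+\beta^2)|a||c| .
\end{align*}
The second line holds because the Gram matrix of $e_1+e_2$ and $e_2$ has nonnegative entries and row sums $3\beta^2/2$ and $1+\beta^2/2$. For the third line, use an orthonormal basis whose first vector is $e_2$. In this basis $e_1+e_2=(\beta^2/2,d)$ with $d^2=\beta^2-\beta^4/4$. The form $\Phi(a,c)$ has the matrix $\left(\begin{smallmatrix}3\beta^2/2-1&d\\2d&0\end{smallmatrix}\right)$, whose norm is
$$
\tfrac12\Big(\sqrt{1+6\beta^2}+\sqrt{1-2\beta^2+2\beta^4}\Big)\le1+\beta^2
$$
by concavity of the square root.

Finally, $1+\beta^2-\sqrt{1+\beta^2}\le\frac23\beta^2$, and each overlap belongs to exactly one even gap. Collecting the three kinds of terms gives
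$$
4Q-\tilde L^2\le\sum_{k\text{ even}}\ \sum_{l\in\{k-1,k\}}\Big(-\tfrac14|a_k|^2+\tfrac43\beta^2|a_k||c_l|-\tfrac12\beta^2|c_l|^2\Big).
$$
Every summand is nonpositive, since $\beta^2\le9/32$. This completes the proof of (\ref{key}). \quad$\Box$

\pf{Corollary \ref{cor}}
The first assertion follows from Theorems \ref{annealed} and \ref{threshold}. Let $\rho<\rho_c$, so that $m_1:=\sigma_1\sigma_2(1+\rho)/(2\lambda_1)<m_+$. Take $h=\varepsilon^3/\sqrt n$ with $\varepsilon>0$. Let $F_n$ be the event that no two interlocking gaps are both longer than $h$.

On $F_n$ every run is a single gap. The proof of Lemma \ref{det} then gives
$$
\bar\mu\le m_1\lambda_1r+C\sqrt{hr}\le(m_1+\varepsilon)\lambda_1r+C\varepsilon^2/\sqrt n ,
$$
with $C$ independent of $\varepsilon$. A union bound over blocks of cells gives $\PP(n\lambda_1r>u)\le Cne^{-u}$. We now repeat the upper bound of Theorem \ref{annealed} with $b_n=\sqrt n$, using these two estimates in place of (\ref{chi}). The result is
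$$
\limsup_n\frac1{\sqrt n}\log\PP\big(F_n\cap\{U_n-\theta>x\}\big)\le-\sqrt{\frac{2x}{m_1+\varepsilon}}+C\varepsilon .
$$
For small $\varepsilon$ the right side is strictly below $-\mathcal I_\infty(x)$. The corollary follows with $c=\varepsilon^3$. \quad$\Box$

\section{Appendix A}

Large deviations for quadratic forms of stationary Gaussian processes were obtained by Bryc and Dembo \cite{BD} and by Bercu, Gamboa and Rouault \cite{BGR}. It is known from these works that the edge of the spectrum can produce a linear part in the rate function. The proposition below is a triangular-array version of that phenomenon. Its proof follows the usual change of measure \cite[Section 2.3]{DZ} and is included for completeness.

\subsection{Gaussian quadratic forms with an extreme eigenvalue}

For $s,\chi\ge0$ and $x>0$, define
$$
H_{s,\chi}(x)=\sup_{t\ge0,\ 2\chi t<1}\Big\{tx-\frac{st^2}2\Big\}=\inf_{0\le y\le x}\Big\{\frac{(x-y)^2}{2s}+\frac y{2\chi}\Big\},
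$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Both expressions equal $x^2/(2s)$ if $2\chi x\le s$, and $x/(2\chi)-s/(8\chi^2)$ otherwise.

\begin{prop}\label{forms}
Let $Y_n=\sum_j\mu_{n,j}(Z_j^2-1)$ be finite sums with deterministic coefficients, and let $v_n\to\infty$. Suppose that
$$
v_n{\rm Var}(Y_n)\to s,\qquad v_n\max_j\max(\mu_{n,j},0)\to\chi,\qquad v_n^2\sum_j|\mu_{n,j}|^3\to0,
$$
with $s,\chi\in[0,\infty)$. Then $v_n^{-1}\log\PP(Y_n>x)\to-H_{s,\chi}(x)$ for every $x>0$.
\end{prop}

\begin{proof}
For $u\le u_0<1/2$ we have $|-u-\frac12\log(1-2u)-u^2|\le C_{u_0}|u|^3$. Therefore
\begin{equation}\label{cgf}
\frac1{v_n}\log\EE e^{tv_nY_n}\longrightarrow\frac{st^2}2\qquad(t\ge0,\ 2\chi t<1).
\end{equation}
The upper bound follows from Chebyshev's inequality.

Let $t>0$ with $2\chi t<1$. Since (\ref{cgf}) holds in a neighbourhood of $t$, the variable $Y_n$ converges in probability to $st$ under the law tilted by $e^{tv_nY_n}$. Hence, for every $\delta>0$,
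\begin{equation}\label{tilt}
\liminf_n\frac1{v_n}\log\PP(Y_n>st-\delta)\ge-\frac{st^2}2 .
\end{equation}
If $2\chi x<s$, we obtain the lower bound by letting $t\downarrow x/s$. If $s=\chi=0$, there is nothing to prove.

In the remaining case, $\chi>0$ and $2\chi x\ge s$. Write $Y_n=Y_n'+Y_n''$, where $Y_n''$ is the term with the largest coefficient. The variable $Y_n'$ still satisfies (\ref{cgf}), and hence (\ref{tilt}). Also $v_n^{-1}\log\PP(Y_n''>y)\to-y/(2\chi)$ for $y>0$. By independence,
$$
\liminf_n\frac1{v_n}\log\PP(Y_n>x)\ge-\frac{st^2}2-\frac{x-st+\delta}{2\chi}.
$$
Letting $\delta\downarrow0$ and $t\uparrow1/(2\chi)$ finishes the proof.
\end{proof}

\end{document}
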